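# The optimal distortion of efficient graph representations

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how well an efficiently computable representation can preserve distances between graphs. Assuming that lattice problems with polynomial approximation factors are hard, we prove that no quasi-polynomial time representation of weighted graphs on $n$ nodes has distortion $O(n^{2-\varepsilon})$, whatever its architecture or dimension. We match this bound with a representation of distortion $O(n^2\sqrt{\log n})$, obtained by coloring the edge weights at several scales. Finally, under the same assumption, no efficient algorithm distinguishes unweighted graphs that are $n^{\varepsilon}$ edge edits apart from graphs that are $n^{2-\varepsilon}$ edits apart. For unweighted graphs, hashing the isomorphism class is therefore essentially optimal in the worst case.

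## 1 Introduction

The expressive power of a graph representation is usually measured by the graphs that it separates. This notion is well understood: separation is equivalent to universal approximation (Chen et al., 2019), and canonical forms separate all unweighted graphs in quasi-polynomial time (Babai, 2019). Nearest neighbor search and clustering need more, namely that similar graphs receive close vectors and dissimilar graphs receive distant ones. This requirement is measured by the *distortion* of the representation (Cahill et al., 2024a; Blum-Smith et al., 2025).

For multisets, efficient representations of polynomial distortion are available (Dym et al., 2025). For graphs, it has remained open how small the distortion of an efficient representation can be. Known bi-Lipschitz constructions either solve NP-hard matching problems or only separate the graphs that the Weisfeiler–Lehman (WL) test separates. We settle the question up to lower order factors, under a standard worst-case assumption on lattices. Our contributions are: 1) a deterministic reduction from the closest vector problem to graph matching, which rules out approximating the edit distance within $n^{2-\varepsilon}$, 2) distortion lower bounds for all efficient representations and kernels, 3) a representation of weighted graphs that matches the lower bound, and 4) a proof that the obstacle is computational, since inefficient representations do polynomially better.

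Section 2 reviews earlier results, and Section 3 gives the definitions and the main theorem. Section 4 presents the lower bounds and Section 5 the matching construction. Complete proofs are in the appendices.

## 2 Related works

Earlier results come from two directions.

1) *Bi-Lipschitz invariants.* Max filters (Cahill et al., 2024b) embed the quotient of a Euclidean space by a finite orthogonal group $\Gamma$ with distortion $|\Gamma|^{5/2+o(1)}$ (Mixon and Qaddura, 2025). For graphs this bound is factorial, and evaluating a max filter is a quadratic assignment problem. Blum-Smith et al. (2025) study the best distortion of such quotients without computational constraints. For multisets, sorting embeddings achieve distortion of order $n^2$ and cannot beat $\sqrt n$ (Dym et al., 2025). The network of Sverdlov et al. (2024) is bi-Lipschitz for metrics that identify WL-equivalent graphs.

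2) *Approximate graph isomorphism.* The edit distance is NP-hard to approximate within any constant factor (Arvind et al., 2012), and exact graph matching is hard even on very restricted classes (Grohe et al., 2018). O'Donnell et al. (2014) rule out robust isomorphism algorithms under a hypothesis on random 3XOR. In the other direction, additive error $\varepsilon n^2$ is achievable in time $n^{O(\log n/\varepsilon^2)}$ (Arora et al., 2002). We know of no earlier hardness result approaching the factor $n^2$, which an isomorphism test attains.

Several of our ingredients are classical. Encoding linear equations by graph gadgets is due to Cai et al. (1992), with modular versions by Torán (2004). Trading a large modulus for a larger dimension appears in Brakerski et al. (2013). Shifted grids are standard in metric embeddings (Indyk and Thaper, 2003), and Morris et al. (2016) discretize continuous attributes before applying a discrete graph kernel. Weights that vanish at discontinuities underlie the weighted frames of Dym et al. (2024).

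## 3 Efficient representations and their distortion

### 3.1 Notations and basic definitions

A *weighted graph* on $n\ge2$ nodes is a real symmetric $n\times n$ matrix, whose diagonal holds scalar node attributes. The *Frobenius distance* is
$$d_F(A,B)=\min_P\|A-PBP^\top\|_F,$$
where $P$ ranges over permutation matrices. A *simple graph* has entries in $\{0,1\}$ and zero diagonal. Its *edit distance* $d_E=d_F^2/2$ is the least number of edge insertions and deletions that make two simple graphs isomorphic.

For $u\in\mathbb Z_q$, we write $|u|_q$ for the least absolute value of an integer congruent to $u$. Quasi-polynomial in $\sigma$ means at most $\exp((\log\sigma)^{O(1)})$.

### 3.2 Efficient representations

**Definition 1.** A *representation* is a permutation invariant map $\Phi$ from graphs on $n$ nodes to a Hilbert space, given for every $n$. It has *distortion* at most $\kappa(n)$ for a metric $d$ if, for all $A$ and $B$,
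$$d(A,B)\le\|\Phi(A)-\Phi(B)\|\le\kappa(n)\,d(A,B).$$
It is *efficient* if a possibly randomized algorithm computes $\|\Phi(A)-\Phi(B)\|$ within $2^{-b}$ for rational $A,B$, in time quasi-polynomial in $b$ plus the input length.

The lower constant is normalized to one by rescaling. The definition covers explicit feature vectors as well as graph kernels, and it leaves enough time to test isomorphism.

### 3.3 Main result

An instance of the closest vector problem in dimension $m$ consists of a matrix $M\in\mathbb Z^{m\times k}$ with independent columns, a target $t\in\mathbb Z^m$ and a rational radius $r>0$. Let $\Delta=\min_{x\in\mathbb Z^k}\|Mx-t\|$. The problem $\mathrm{GapCVP}_\gamma$ is to distinguish *close* instances ($\Delta\le r$) from *far* instances ($\Delta>\gamma r$).

**Assumption 1.** For every constant $c$, $\mathrm{GapCVP}_{m^c}$ has no randomized quasi-polynomial time algorithm.

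**Assumption 2.** For some $\delta>0$, $\mathrm{GapCVP}_{2^{m^\delta}}$ has no randomized algorithm running in time $2^{m^\delta}$ times a polynomial in the input length.

Each assumption follows from the same statement about the shortest vector problem (Goldreich et al., 1999), whose hardness underlies lattice cryptography (Regev, 2009). The best known algorithms for polynomial factors take time exponential in $m$.

**Theorem 1.** *Efficient representations with the distortions in the third column exist unconditionally. Under Assumption 1, for every $\varepsilon>0$, no efficient representation has the distortion in the fourth column.*

| Graphs | Metric | Achievable | Impossible |
|---|---|---|---|
| weighted | $d_F$ | $O(n^2\sqrt{\log n})$ | $O(n^{2-\varepsilon})$ |
| simple | $d_E$ | $n^2$ | $O(n^{2-\varepsilon})$ |
| simple | $d_F$ | $n$ | $O(n^{1-\varepsilon})$ |

*Under Assumption 2, the upper bounds are tight up to polylogarithmic factors. That is, for each efficient representation there is a constant $b$ such that its distortion exceeds $n^a/(\log n)^b$ for infinitely many $n$, where $a=2$ in the first two rows and $a=1$ in the third.*

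## 4 Limitations of efficient representations

In this section, we state the reduction behind the lower bounds. We then show that these bounds do not follow from the geometry of graphs alone.

### 4.1 From lattices to graphs

The reduction itself requires no assumption.

**Theorem 2.** *There are a constant $C$ and a deterministic algorithm with the following behavior. The input is a closest vector instance in dimension $m\ge2$ and an integer $\gamma\ge420m$. Put $R=(m\lceil\log_2\gamma\rceil)^C$. In time polynomial in $\gamma$ and the input length, the algorithm outputs simple graphs $G,H$ and rational weighted graphs $A,B$. The number $n$ of nodes in each pair satisfies $\gamma/R\le n^2\le R\gamma$, and:*

(i) *if $\Delta\le r$, then $d_E(G,H)\le R$ and $d_F(A,B)\le R/\sqrt\gamma$;*

(ii) *if $\Delta>\gamma r$, then $d_E(G,H)\ge\gamma/R$ and $d_F(A,B)\ge\sqrt\gamma/R$.*

The proof first rewrites the instance as a small system of congruences modulo $q\approx\gamma$, where $q$ is a product of small primes. Either some solution has only tiny coordinates, or every solution has a coordinate of size at least $q/8$ (Appendix A).

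We then use node colors to remove all symmetries except those that solve the homogeneous system. This takes few nodes, because each prime is treated separately. Finally, we write $q=q_1q_2$ with $q_1\approx q_2$ and identify the cycle $\mathbb Z_q$ with the *pairs* of nodes in $\mathbb Z_{q_1}\times\mathbb Z_{q_2}$. About $\sqrt q$ nodes then carry a cycle of length $q$, and we place edges on one half of this cycle. A small rotation changes few edges, whereas a large rotation changes a constant fraction of them (Appendix B).

**Corollary 1.** *Under Assumption 1, for every $\varepsilon\in(0,1)$, no randomized quasi-polynomial time algorithm distinguishes pairs of simple graphs with $d_E\le n^\varepsilon$ from pairs with $d_E\ge n^{2-\varepsilon}$.*

Corollary 1 and the lower bounds of Theorem 1 are derived in Appendix C.

**Remark 1.** Since the reduction is deterministic, other computational models can be substituted in both Assumption 1 and its consequences. The version for circuits covers trained networks whose weights and normalizing constants are chosen separately for each $n$.

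### 4.2 The obstacle is computational

**Proposition 1.** *Without the efficiency requirement, simple graphs have a representation of distortion $O(\sqrt n\log n)$ for $d_F$.*

This is polynomially smaller than the barrier $n^{1-\varepsilon}$ of Theorem 1. The proof, in Appendix E, adapts the Gaussian density embeddings used for flat tori (Haviv and Regev, 2013; Agarwal et al., 2020).

## 5 Matching the bounds using a coloring scheme

In this section, we present the Multiscale Grid Coloring (MGC) representation. It turns weights into colors, encodes the isomorphism class of each colored graph, and combines the codes continuously.

### 5.1 Colors from shifted grids

Put $N=n^2$. A *coloring* is a symmetric $n\times n$ matrix with entries in $\{0,\dots,N\}$. Two colorings are *isomorphic* if they differ by a relabeling of the nodes.

**Lemma 1.** *One can compute in quasi-polynomial time, for each coloring $c$, a unit vector $e(c)$ of polynomial dimension. Isomorphic colorings receive the same vector, and $0\le\langle e(c),e(c')\rangle\le1/2$ for non-isomorphic ones.*

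This already gives the last two upper bounds of Theorem 1. Indeed, non-isomorphic simple graphs satisfy
$$1\le\|e(G)-e(H)\|\le\sqrt2,\qquad 1\le d_E\le n^2/2,\qquad \sqrt2\le d_F\le n.$$
Hence $\frac{n^2}{2}e$ has distortion at most $n^2$ for $d_E$, and $ne$ has distortion at most $n$ for $d_F$.

For weighted graphs, put $T=2N$. For each scale $s\in2^{\mathbb Z}$ and shift $k\in\{0,\dots,T-1\}$, the grid $\Gamma_{s,k}=s(\mathbb Z+k/T)$ cuts the line into half-open cells of length $s$. Number the cells that contain an entry of $A$ from left to right. The coloring $c_{s,k}(A)$ replaces each entry by the number of its cell. We give this coloring the weight
$$w_{s,k}(A)=\min\Big\{1,\ \frac{2T}{s}\min_{x,y}\operatorname{dist}(A_{xy},\Gamma_{s,k})\Big\},$$
which vanishes wherever the coloring changes.

### 5.2 The MGC algorithm

Let $\mathcal H$ be the set of pairs $(i,h)\in\{1,\dots,N\}^2$ such that $h$ equals $2^\ell\lfloor i/2^\ell\rfloor$ or $2^\ell\lceil i/2^\ell\rceil$ for some integer $0\le\ell\le\log_2N$. This is the classical two-hop shortcutting of a path (Alon and Schieber, 1987), and $|\mathcal H|=O(N\log N)$. Define
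$$\beta_s(u)=\max\{0,\min\{2u-s,\ u,\ 4s-u\}\}.$$
This function is $2$-Lipschitz and at most $2s$. It equals $u$ on $[s,2s]$ and vanishes outside $(s/2,4s)$. For a given $u$, it is thus nonzero for at most three scales, whose exponents are distinct modulo $3$.

1. **Sorting:** Compute the sorted list $\operatorname{sort}(A)=(a_1\le\dots\le a_N)$ of all entries. For $p=(i,h)\in\mathcal H$, put $u_p(A)=|a_i-a_h|$.
2. **Coloring:** For each scale $s$ at which some $\beta_s(u_p(A))$ is nonzero, compute
$$\psi_s(A)=T^{-1/2}\Big(w_{s,k}(A)\,e\big(c_{s,k}(A)\big)\Big)_{0\le k<T}.$$
3. **Readout:** For $p\in\mathcal H$ and $j\in\mathbb Z_3$, put
$$\Theta_{p,j}(A)=\sum_{s:\ \log_2s\,\equiv\,j\ (\mathrm{mod}\ 3)}\beta_s(u_p(A))\,\psi_s(A),$$
and return $\Phi(A)=7\,(\operatorname{sort}(A),\Theta(A))$.

### 5.3 Distortion theorem

**Theorem 3.** *For all weighted graphs $A,B$ on $n$ nodes, MGC satisfies*
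$$d_F(A,B)\le\|\Phi(A)-\Phi(B)\|\le O(n^2\sqrt{\log n})\,d_F(A,B).$$

The lower inequality holds because two distant graphs with similar sorted entries cannot have isomorphic colorings at fine scales. The upper inequality holds because each entry is close to at most one shifted grid, and each pair of $\mathcal H$ activates at most three scales (Appendix D).

Dasoulas et al. (2019, Corollary 1) show that a class of continuous representations that is closed under concatenation, and whose scalar members separate points, becomes universal when followed by a multi-layer perceptron (MLP). Applying this to tuples of coordinates of $\Phi$ gives the first statement below. The second follows from the lower inequality of Theorem 3 and McShane's extension theorem.

**Corollary 2.** *For each $n$, MGC followed by an MLP approximates every continuous invariant function uniformly on compact sets. Moreover, every real function that is $1$-Lipschitz for $d_F$ equals $g\circ\Phi$ for some $1$-Lipschitz $g$.*

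### 5.4 Computational complexity

At most $3|\mathcal H|$ scales are active, and each needs $T$ colorings. MGC therefore uses $O(n^4\log n)$ canonical forms and polynomial additional time, and its output has polynomial dimension. It is efficient, which completes the upper bounds of Theorem 1.

## 6 Conclusion

We showed that, under a standard lattice assumption, the optimal distortion of efficient representations of weighted graphs has exponent two. For simple graphs, efficient methods can learn little more about the edit distance in the worst case than whether it is zero. The lower bounds are conditional, and some assumption is unavoidable in Corollary 1 because that problem lies in NP. Our hard instances have large degrees, and the optimal efficient distortion for graphs of bounded degree remains open.

## A From lattices to small congruences

**Lemma 2.** *From a closest vector instance, one can compute in polynomial time a number $S=m^{O(1)}$ and a system of at most $S$ integer linear equations in $S$ unknowns. Each equation has at most three unknowns, coefficients whose absolute values sum to at most $4$, and right-hand side in $\{-1,0,1\}$. Moreover:*

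(i) *if $\Delta\le r$, there is an integer solution $z$ with $\|z\|_\infty\le S$;*

(ii) *if there is an integer solution with $\|z\|_\infty\le Q$, where $Q\ge1$, then $\Delta\le10mQr$.*

*Proof.* **Step 1: shortening the numbers.** Rescale so that $r=1$. The algorithm of Lenstra et al. (1982) computes in polynomial time a lattice basis $b_1,\dots,b_k$ whose Gram–Schmidt coefficients are at most $1/2$ in absolute value. Its Gram–Schmidt lengths satisfy $g_i\le2^{(j-i)/2}g_j$ for $i\le j$.

Suppose that $g_k>2$. In a lattice point within distance $1$ of $t$, the coefficient $x_k$ must then be the integer nearest to the last Gram–Schmidt coordinate of $t$. Subtract $x_kb_k$ from $t$ and delete $b_k$. This preserves closeness and cannot decrease the distance. Repeating as long as possible leaves $g_j\le2^{m+1}$ for all remaining $j$.

Let $i$ be the last index with $g_i<4^{-m}$, if there is one. Then $g_j\le2^{-3m/2}$ for $j\le i$, so every point of the span of $b_1,\dots,b_i$ is within distance $1$ of the lattice. Project the target and the other basis vectors orthogonally to this span. The distance does not increase, and it decreases by at most $1$.

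Call the resulting basis, which may be empty, $M$ again. Its Gram–Schmidt lengths lie in $[4^{-m},2^{m+1}]$ and its coefficients are still at most $1/2$. Its singular values therefore lie between $2^{-O(m)}$ and $2^{O(m)}$.

If $t$ is at distance more than $1$ from the span of $M$, the instance is not close, and we output the unsolvable system $z_1=0$, $z_1=1$. Otherwise, subtract a lattice vector so that $\|t\|\le2^{O(m)}$. Then $\|x\|\le2^{O(m)}(\|Mx-t\|+1)$ for all $x$.

Round the entries of $M,t$ to multiples of $2^{-C'm}$, obtaining $M',t'$. For a large enough integer constant $C'$, every $x$ satisfies
$$\|(M'x-t')-(Mx-t)\|\le\tfrac12\big(\|Mx-t\|+1\big).$$
A close instance thus has an integer vector $x$ with $\|x\|\le2^{O(m)}$ and $\|M'x-t'\|\le2$. Conversely, the original distance satisfies, for every integer vector $x$,
$$\Delta/r\le2\|M'x-t'\|+2.\tag{1}$$

**Step 2: digits.** Consider the integer equations $2^{C'm}(M'x-t')=y$. Substitute
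$$x_j=\sum_{b<\ell}2^bx_{jb},\qquad y_i=\sum_{b\le C'm+1}2^by_{ib},$$
where $b\ge0$ and $\ell=O(m)$ is large enough for the vector $x$ above. This gives $m$ equations in $V=O(m^2)$ unknown digits, with coefficients of $O(m)$ bits.

A close instance has a solution with digits in $\{-1,0,1\}$. Any integer solution with digits bounded by $Q$ gives $\|M'x-t'\|\le4Q\sqrt m$, and hence $\Delta\le10mQr$ by (1).

**Step 3: carries.** Take one equation $\sum_j\alpha_jz_j=c$. Write $\alpha_j=\sum_{b=0}^{J}2^b\alpha_{jb}$ and $c=\sum_{b=0}^J2^bc_b$, with $J=O(m)$ and $\alpha_{jb},c_b\in\{-1,0,1\}$. Put $D_b=\sum_j\alpha_{jb}z_j-c_b$, so that the equation reads $\sum_b2^bD_b=0$. Replace it by
$$D_b+\xi_b-2\xi_{b+1}=0\qquad(0\le b\le J),$$
where $\xi_1,\dots,\xi_J$ are new unknowns and $\xi_0=\xi_{J+1}=0$.

Summing these equations with weights $2^b$ recovers the original one. Conversely, an integer solution of the original equation extends by $\xi_b=2^{-b}\sum_{b'<b}2^{b'}D_{b'}$, which is an integer because the full sum vanishes. If all $|z_j|\le1$, then $|\xi_b|\le V+1$.

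**Step 4: three unknowns.** Each equation now has the form $\sum_{j=1}^{l}\lambda_jv_j=c$ with $|\lambda_j|\le2$ and $|c|\le1$. Introduce its partial sums $\sigma_j$ as unknowns, and replace it by
$$\sigma_1=\lambda_1v_1,\qquad\sigma_j=\sigma_{j-1}+\lambda_jv_j\quad(1<j\le l),\qquad\sigma_l=c.$$
In the close case, all partial sums are $O(V)$. Choose $S=m^{O(1)}$ to bound these values and the size of the system, and add unused unknowns if necessary. ∎

**Choice of the modulus.** Let $q$ be the product of the first $2j$ primes, with $j$ maximal such that $q\le\gamma/(2m)$. Since $\gamma\ge420m$, we have $j\ge2$. Let $p_*$ be the largest of these primes. Chebyshev's estimates give $p_*=O(\log\gamma)$, and Bertrand's postulate gives $q\ge\gamma/(16mp_*^2)$.

Let $q_1$ be the product of the primes in odd position and $q_2$ the product of the others. Then $q=q_1q_2$ is even, and $q_1\le q_2\le p_*q_1$.

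**Lemma 3.** *One can compute in polynomial time a vector $v\in\mathbb Z_q^S$ and at most $S$ homogeneous congruences modulo $q$, each in at most three unknowns, whose solution group $Z\subseteq\mathbb Z_q^S$ satisfies:*

(i) *if $\Delta\le r$, some $z\in Z$ has $|v_i+z_i|_q\le S$ for all $i$;*

(ii) *if $\Delta>\gamma r$, every $z\in Z$ has $|v_i+z_i|_q\ge q/8$ for some $i$.*

*Proof.* Solve the system of Lemma 2 modulo $q$, by Gaussian elimination modulo each prime. If there is no solution, the instance is not close, and we output the congruence $z_1=0$ with $v=(q/2,0,\dots,0)$.

Otherwise, let $v$ be a solution and output the homogeneous system. The full solution set is $v+Z$, which gives (i).

For (ii), suppose that a solution has integer representatives of absolute value less than $q/8$. The two sides of each equation then differ by a multiple of $q$ of absolute value at most $q/2+1<q$. The representatives thus solve the system over $\mathbb Z$, and Lemma 2 gives $\Delta\le10mqr/8<\gamma r$. ∎

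## B Proof of the reduction to graphs

### B.1 A colored graph with prescribed symmetries

We define a node-colored graph $K$ in which each class below has its own color.

1. For each unknown $i$ and prime $p\mid q$, take three classes $V_{i,p},V'_{i,p},V''_{i,p}$, each a copy of $\mathbb Z_p$. For each $a\in\mathbb Z_p$, add the path through $a\in V_{i,p}$, $a\in V'_{i,p}$, $a\in V''_{i,p}$ and $a+1\in V_{i,p}$. These paths form a cycle of length $3p$.
2. For each congruence and prime $p\mid q$, take a class with one node for each satisfying assignment modulo $p$ of its at most three unknowns. For each of these unknowns $i$, join the node to the assigned value in $V_{i,p}$.
3. Attach a private leaf to each node above. The leaves form one further class.

The graph $K^+$ is obtained by adding classes $U_{i,1}=\mathbb Z_{q_1}$ and $U_{i,2}=\mathbb Z_{q_2}$ for each $i$. A node $a\in U_{i,h}$ is joined to $a\bmod p\in V_{i,p}$ for every prime $p\mid q_h$.

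For $z\in Z$, let $\tau_z$ add $z_i$ in every class indexed by $i$, add $z$ to every assignment, and move each leaf with its neighbor. This is a color-preserving automorphism of $K^+$.

**Lemma 4.** *Distinct nodes of $K^+$ have distinct sets of neighbors in $K$. Every color-preserving automorphism of $K$ or of $K^+$ is given by some $\tau_z$ with $z\in Z$.*

*Proof.* A node created in steps 1 and 2 is identified by its leaf. A leaf is identified by its single neighbor. A node of $U_{i,h}$ has at least two neighbors, none of them a leaf, and they determine it by the Chinese remainder theorem.

A color-preserving automorphism of $K$ rotates each cycle of step 1, so it adds some $z_{i,p}$ on $V_{i,p}$. It sends the zero assignment of a congruence to the assignment with values $z_{i,p}$, which must therefore satisfy that congruence. The Chinese remainder theorem assembles these values into some $z\in Z$.

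The automorphism agrees with $\tau_z$ on the cycles, hence on the assignments and the leaves. An automorphism of $K^+$ is determined by its restriction to $K$, by the first statement. ∎

For $a\in\mathbb Z_{q_1}$ and $b\in\mathbb Z_{q_2}$, let $[a,b]\in\mathbb Z_q$ be the element with these residues. Given $f:\mathbb Z_q\to[0,1]$ and $y\in\mathbb Z_q^S$, define a symmetric matrix $F_f(y)$ as follows. Its entries at $(a,b)\in U_{i,1}\times U_{i,2}$ and at $(b,a)$ equal $f([a,b]+y_i)$, and all other entries are zero. Then
$$F_f(v)_{\tau_zx,\,\tau_zx'}=F_f(v+z)_{x,x'}.\tag{2}$$

### B.2 Weighted graphs

Let $W$ be the adjacency matrix of $K^+$, with an integer label for each node's color on the diagonal. With $f(u)=|u|_q/q$, put
$$A=qW+F_f(0),\qquad B=qW+F_f(v).$$

In the close case, take $z$ from Lemma 3(i) and align the graphs by $\tau_z$. By (2), at most $2Sq$ entries differ, each by at most $S/q$. Thus
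$$d_F(A,B)\le\sqrt{2S^3/q}.\tag{3}$$

In the far case, a permutation that does not preserve $W$ costs at least $q-1$. By Lemma 4, every other permutation is some $\tau_z$, and $|v_i+z_i|_q\ge q/8$ for some $i$. At least $q/32$ residues $u$ satisfy $|u|_q\le q/32$, and for each of them
$$f(u+v_i+z_i)-f(u)\ge\tfrac18-\tfrac2{32}=\tfrac1{16}.$$
Each residue accounts for two matrix entries, so
$$d_F(A,B)\ge\sqrt q/64.\tag{4}$$

### B.3 Simple graphs

Number the colors of $K$ by $1,2,\dots$ and put $L=8q_2$. In $K^+$, replace each node of $K$ of color $j$ by a *block* of $jL$ pairwise non-adjacent copies. Keep one copy of each node of the classes $U_{i,h}$. Write $o(x)\in K^+$ for the node of which $x$ is a copy, and join $x$ to $x'$ when $o(x)$ and $o(x')$ are adjacent.

Now let $f$ be the indicator of $\{0,\dots,q/2-1\}$. Add the edges $F_f(0)$ to obtain $G$, or the edges $F_f(v)$ to obtain $H$. Both are uncolored simple graphs.

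Each $\tau_z$ lifts to a permutation of the copies. By (2), its only mismatched pairs lie in the sets $U_{i,1}\times U_{i,2}$, and the $i$-th set contains exactly $2|v_i+z_i|_q$ of them. In the close case, this gives
$$d_E(G,H)\le2S^2.\tag{5}$$

**Lemma 5.** *In the far case, $d_E(G,H)\ge q/16$.*

*Proof.* Suppose that a bijection $\pi$ has fewer than $q/16$ mismatched pairs. Call a node $x$ *good* if $G_{xy}\ne H_{\pi x,\pi y}$ for fewer than $L/2$ nodes $y$, and *bad* otherwise. The number of bad nodes is less than
$$\frac{2\,(q/16)}{L/2}=\frac{q_1}{32}<\frac L4.$$
In particular, every block has more than $3L/4$ good nodes.

Let $\rho_G(x,x')$ be the Hamming distance between rows $x$ and $x'$ of $G$, and define $\rho_H$ in the same way. In both graphs, this distance is zero within a block. By Lemma 4, it is at least $L$ whenever $o(x)\ne o(x')$. For good $x$ and $x'$, the triangle inequality gives
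$$|\rho_G(x,x')-\rho_H(\pi x,\pi x')|<L.\tag{6}$$

By (6), the good nodes of the block of $a\in K$ are all sent to copies of one node $\varphi(a)$. This node has several copies, so it belongs to $K$. By (6) again, $\varphi$ is injective, and hence a bijection of $K$.

The block of $\varphi(a)$ contains the images of all but fewer than $L$ nodes of the block of $a$. The color number of $\varphi(a)$ is therefore at least that of $a$. Since $\varphi$ is a bijection, it preserves colors.

Let $x$ be good and $a\in K$. Then
$$o(x)\text{ is adjacent to }a\iff o(\pi x)\text{ is adjacent to }\varphi(a).\tag{7}$$
Otherwise, every good node of the block of $a$ would form a mismatched pair with $x$, and $x$ would be bad.

Taking $x$ in a block shows that $\varphi$ is an automorphism of $K$, so it agrees with some $\tau_z$. Taking a good $x\in U_{i,h}$ in (7) shows that $o(\pi x)$ and $\tau_zx$ have the same neighbors in $K$. Lemma 4 then gives $\pi x=\tau_zx$.

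Choose $i$ with $|v_i+z_i|_q\ge q/8$. The map $\tau_z$ has at least $q/4$ mismatched pairs in $U_{i,1}\times U_{i,2}$. Fewer than $(q_1/32)\,q_2=q/32$ of them contain a bad node, and the others are also mismatched by $\pi$. As $q/4-q/32>q/16$, this is a contradiction. ∎

*Proof of Theorem 2.* The graph $K$ has $(Sp_*)^{O(1)}$ nodes and colors, and $\sqrt q\le q_2\le\sqrt{p_*q}$. In both constructions we therefore have
$$\sqrt q\le n\le(Sp_*)^{O(1)}\sqrt q.$$
Recall that $S=m^{O(1)}$, $p_*=O(\log\gamma)$ and $\gamma/(16mp_*^2)\le q\le\gamma$. For a large enough constant $C$, the theorem follows from (3), (4), (5) and Lemma 5. All steps take time polynomial in $\gamma$ and the input length. ∎

## C Proofs of the lower bounds

*Proof of Corollary 1.* Apply Theorem 2 with $\gamma=m^c$ for an integer $c\ge2$. Then $R\le m^{C+1}$ for large $m$, while $n\ge\sqrt{\gamma/R}$. For $c$ large enough, $n^\varepsilon/R^3\to\infty$ as $m\to\infty$.

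For large $m$, close instances thus give $d_E\le R\le n^\varepsilon$, and far instances give $d_E\ge n^2/R^2\ge n^{2-\varepsilon}$. Instances of bounded dimension are solvable in polynomial time. A distinguishing algorithm would therefore contradict Assumption 1. ∎

*Proof of the lower bounds in Theorem 1.* Fix a row of the table, with its exponent $a\in\{1,2\}$. Let $\theta\ge1/R$ be the lower bound on the distance that Theorem 2 gives in the far case, using $d_F=\sqrt{2d_E}$ for the third row. In the close case, the distance is at most
$$\theta\,(R^2/\gamma)^{a/2}\le\theta\,R^3/n^a.$$
Suppose that an efficient representation satisfies
$$\kappa(n)\le n^a/(2R^3).\tag{8}$$
Then the two output vectors are at distance at most $\theta/2$ in the close case and at least $\theta$ in the far case. Computing this distance within $\theta/8$ decides the instance.

If $\kappa(n)=O(n^{a-\varepsilon})$, choose $\gamma=m^c$ as in the previous proof. Then (8) holds for large $m$, which contradicts Assumption 1.

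For the last claim, let the representation run in time $\exp(O((\log\sigma)^{c_0}))$ on inputs of length $\sigma$, with $c_0\ge1$. We may suppose that $\delta\le1$. Put $\delta'=\delta/(2c_0)$ and $\gamma=2^{\lceil m^{\delta'}\rceil}$. Then $R\le m^{2C}$ and $\log n=\Theta(m^{\delta'})$.

Fix $b>6C/\delta'$. If $\kappa(n)\le n^a/(\log n)^b$ for all large $n$, then (8) holds for all large $m$. This solves $\mathrm{GapCVP}_\gamma$, and hence $\mathrm{GapCVP}_{2^{m^\delta}}$, in time $\exp(O(m^{\delta/2}))$ times a polynomial in the input length. This contradicts Assumption 2. ∎

## D Proof of the distortion of MGC

*Proof of Lemma 1.* Babai (2019) computes in quasi-polynomial time a canonical form of a graph, that is, an isomorphic copy that depends only on the isomorphism class. Apply it to the standard polynomial size encoding of a node- and edge-colored graph by a simple graph. This gives a binary string of a fixed length $\ell=n^{O(1)}$, and two colorings receive the same string exactly when they are isomorphic.

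Choose a prime $p\in[2\ell,4\ell]$ and read the string as a polynomial $g$ of degree less than $\ell$ over $\mathbb F_p$. Let $e(c)$ be $p^{-1/2}$ times the indicator vector of $\{(x,g(x)):x\in\mathbb F_p\}$. Two distinct polynomials agree at fewer than $\ell\le p/2$ points. ∎

We use the following fact twice. At scale $s$, consecutive points of the union of the $T$ grids are $s/T$ apart. Hence

$$\text{each real number is at distance less than } s/(2T) \text{ from at most one grid } \Gamma_{s,k}.\tag{9}$$

**Lemma 6.** *For all $A,B$ and $s$, we have $\|\psi_s(A)\|\le1$ and $\|\psi_s(A)-\psi_s(B)\|\le(2\sqrt T/s)\,\|A-B\|_F$.*

*Proof.* The first bound is immediate. For the second, parametrize the segment from $A$ to $B$ by $[0,1]$. Each weight $w_{s,k}$ is continuous and piecewise affine along it, and the coloring $c_{s,k}$ changes only where this weight is zero. So $\psi_s$ is continuous and piecewise affine, with finitely many pieces.

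After refining the pieces, each non-constant weight has derivative $\pm(2T/s)(B-A)_{xy}$ for an entry $(x,y)$ lying at distance less than $s/(2T)$ from its grid. By (9), different shifts use different entries. The squared speed of $\psi_s$ is thus at most $T^{-1}(2T/s)^2\|A-B\|_F^2$, and we integrate the speed. ∎

For a fixed $A$ and $s\in2^{\mathbb Z}\cup\{\infty\}$, put
$$E_s=\Big(\sum_{p\in\mathcal H:\ u_p(A)<s}u_p(A)^2\Big)^{1/2}.$$

**Lemma 7.** *If $c_{s,k}(A)$ is isomorphic to $c_{s',k'}(B)$ for some $s',k,k'$, then*
$$d_F(A,B)\le\|\operatorname{sort}(A)-\operatorname{sort}(B)\|+2E_s.$$
*For $s=\infty$, this inequality always holds.*

*Proof.* Every nonempty interval $I\subseteq\{1,\dots,N\}$ contains an element $h(I)$ such that $(i,h(I))\in\mathcal H$ for all $i\in I$. Indeed, take $\ell$ maximal such that $I$ contains a multiple of $2^\ell$. This multiple is unique, so every $i\in I$ rounds up or down to it.

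Relabel $B$ so that the two colorings are equal. Colors increase with the entries, so each color class occupies the same interval $I$ of ranks in both sorted lists. Rearrange the entries of $A$ inside each class so that they are ordered like those of $B$. The resulting array $A'$, which need not be symmetric, satisfies
$$\|A'-B\|_F=\|\operatorname{sort}(A)-\operatorname{sort}(B)\|.$$

Let $\bar A$ equal $a_{h(I)}$ on the class with rank interval $I$. Since $|a_i-a_{h(I)}|<s$ for $i\in I$, we have $\|A-\bar A\|_F=\|A'-\bar A\|_F\le E_s$. The triangle inequality gives the claim. For $s=\infty$, apply the same argument with a single class. ∎

*Proof of Theorem 3.* Every quantity in the readout is permutation invariant.

**Upper bound.** Relabel $B$ so that $\|A-B\|_F=d:=d_F(A,B)$. Sorting is $1$-Lipschitz, so $|u_p(A)-u_p(B)|\le2d$. By Lemma 6, for all $p$ and $s$,
$$\big\|\beta_s(u_p(A))\psi_s(A)-\beta_s(u_p(B))\psi_s(B)\big\|\le2s\cdot\frac{2\sqrt T}{s}\,d+4d\le8\sqrt T\,d.$$
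At most two scales contribute to $\Theta_{p,j}(A)-\Theta_{p,j}(B)$, one for each graph. Therefore
$$\|\Theta(A)-\Theta(B)\|^2\le3|\mathcal H|\,(16\sqrt T\,d)^2=O(N^2\log N)\,d^2.$$

**Lower bound.** Suppose that $d>0$. We may assume $\|\operatorname{sort}(A)-\operatorname{sort}(B)\|<d/2$, since otherwise the sorted lists give the bound. Lemma 7 then shows that $E_\infty>d/4$.

The quantity $E_s$ is nondecreasing in $s$, vanishes for small $s$ and equals $E_\infty$ for large $s$. There is thus a scale $s_*$ with
$$E_{s_*}\le d/4<E_{2s_*}.$$
By Lemma 7, no coloring of $A$ at a scale $s\le s_*$ is isomorphic to a coloring of $B$ at any scale.

Fix $p\in\mathcal H$ with $0<u_p(A)<2s_*$. Let $s\le s_*$ be the scale with $s\le u_p(A)<2s$, and let $j\equiv\log_2s\pmod 3$. Then $\Theta_{p,j}(A)=u_p(A)\,\psi_s(A)$.

By (9), at least $T-N=T/2$ shifts $k$ satisfy $w_{s,k}(A)=1$. For each of them, the $k$-th block of $\Theta_{p,j}(A)$ equals $T^{-1/2}u_p(A)\,e(c)$, where $c=c_{s,k}(A)$. The same block of $\Theta_{p,j}(B)$ is zero or a multiple of $e(c')$, for a coloring $c'$ not isomorphic to $c$.

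By Lemma 1, the squared distance from $e(c)$ to the line spanned by $e(c')$ is at least $3/4$. Summing over these shifts and then over $p$ gives
$$\|\Theta(A)-\Theta(B)\|^2\ge\tfrac38E_{2s_*}^2>\tfrac3{128}d^2>\tfrac1{49}d^2.$$
Hence $\|\Phi(A)-\Phi(B)\|\ge d$. ∎

## E Representations without a time limit

*Proof of Proposition 1.* Let $\mu_{A,s}$ be the density of $PAP^\top+sX$, where $P$ is a uniform permutation matrix and $X$ is a standard Gaussian in $\mathbb R^{n\times n}$. Put $\eta=\sqrt{8\ln(2\cdot n!)}$ and define
$$\Psi(A)=\big(s\sqrt{\mu_{A,s}}\big)_s$$
in a direct sum of $L^2$ spaces, where $s$ ranges over the $O(\log n)$ powers of two in $[1/(2\eta),n]$.

Let $A,B$ be non-isomorphic simple graphs, so that $d=d_F(A,B)\in[\sqrt2,n]$. For two Gaussian densities with covariance $s^2I$ and means at distance $u$, the integral of their geometric mean is $e^{-u^2/(8s^2)}$. It follows that
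$$e^{-d^2/(8s^2)}\le\int\sqrt{\mu_{A,s}\,\mu_{B,s}}\le n!\,e^{-d^2/(8s^2)}.$$
The first inequality is Cauchy–Schwarz, after pairing the mixture components by an optimal alignment. The second is subadditivity of the square root.

By the first inequality, each scale contributes at most $d^2/4$ to $\|\Psi(A)-\Psi(B)\|^2$. By the second, the scale $s\in(d/(2\eta),d/\eta]$ contributes at least $s^2>d^2/(4\eta^2)$. Thus $2\eta\Psi$ has distortion $O(\eta\sqrt{\log n})=O(\sqrt n\log n)$. ∎
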